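# A PCP-Free Proof of the 1 − 1/e Hardness of Combinatorial Auctions with Submodular Utility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Khot, Lipton, Markakis and Mehta proved that, unless **P** = **NP**, the maximum social welfare in a combinatorial auction with succinctly represented monotone submodular utilities cannot be approximated in polynomial time within $1-1/e+\epsilon$, for any fixed $\epsilon>0$. We prove this theorem by a short deterministic reduction from SAT. The only complexity-theoretic result we use is that SAT is **NP**-complete. In particular, we need no PCP theorem, parallel repetition or isolation of witnesses. The players in our instances share one utility function, which is given by a polynomial-size circuit.

**Keywords** Combinatorial auctions · Submodular functions · Hardness of approximation · List decoding

## 1 Introduction

When many goods are sold together, what a buyer will pay for one of them depends on which others he receives. Combinatorial auctions model this by giving each of $n$ players a utility function $v_i$ on the subsets of a set $M$ of $m$ goods. The *allocation problem* asks for a partition $(S_1,\dots,S_n)$ of $M$ with the largest *social welfare* $\sum_i v_i(S_i)$.

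A table of $v_i$ has exponential size. An algorithm therefore receives either a succinct description from which values can be computed, or an oracle. The usual oracles answer *value queries*, which ask for $v_i(S)$, or *demand queries*, which ask for a most profitable set at given prices.

We study submodular utilities, for which the marginal value of a good can only fall as its owner acquires other goods. With succinct descriptions, the threshold of approximability is known to be $1-1/e$. Our aim is an elementary proof of the hardness side.

### 1.1 Previous Work

Vondrák [16] gave a randomized $(1-1/e)$-approximation using value queries. Better ratios are possible with demand queries [7, 17].

Khot, Lipton, Markakis and Mehta [10, Theorem 16] showed that a ratio of $1-1/e+\epsilon$ for succinct utilities implies **P** = **NP**. Their proof combines the PCP theorem [1], parallel repetition [13], and a variant of Feige's multi-prover system and partition systems [6]. Kapralov, Post and Vondrák [9, Sect. 2.1] later found a very short reduction based on cyclic shifts. It starts from a structured form of Feige's $1-1/e$ hardness theorem for Max $k$-Cover, so the complete proof still needs all of this machinery.

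Two other arguments avoid PCPs but prove different statements. Mirrokni, Schapira and Vondrák [11] showed that beating $1-1/e$ requires exponentially many value queries. This does not cover algorithms that read a description of the utilities. Dobzinski and Vondrák [4] transferred such bounds to succinct utilities by letting the hidden optimal solution be a list-decodable encoding of a satisfying assignment. Their functions hide a single solution. They therefore reduce from Unique-SAT [15] and assume **NP** ≠ **RP**.

In a separate paper [5], Dobzinski and Vondrák introduced *multi-peak* submodular functions, which are large on every member of a family of sets with small intersections. They modify a quadratic function in disjoint regions around the peaks. The resulting ratio between an ordinary set and a peak of the same size is at best $3/4$.

### 1.2 Our Result

We prove the theorem of [10], with the same ratio, input model and assumption **P** ≠ **NP**, directly from SAT. Table 1 compares the proofs.

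**Table 1** Proofs of $1-1/e$ hardness for succinct submodular utilities

| Proof | Assumption | Main tools |
|---|---|---|
| [10] | **P** ≠ **NP** | PCP theorem, parallel repetition, multi-prover system |
| [9] | **P** ≠ **NP** | The same, through [6] |
| [4] | **NP** ≠ **RP** | Witness isolation, symmetry gap, list decoding |
| This paper | **P** ≠ **NP** | An explicit formula, list decoding (proof included) |

The goods are points in a finite plane. Each satisfying assignment defines a polynomial, and the vertical shifts of its graph partition the goods. We build a utility function that equals 1 on all these graphs. If the formula is unsatisfiable, the function depends only on cardinality, and the average player gets at most about $1-1/e$. The value of a set depends only on the few graphs that meet it substantially, and these can be found by interpolation.

The use of list decoding to evaluate a utility is due to [4], the closest earlier work. The idea of many peaks is from [5], and the shifts and the final concavity argument are as in [9]. Our contribution is the function of Sect. 3. It attains the ratio $1-1/e$ while letting several overlapping peaks affect the same set, so the satisfying assignment need not be unique.

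The instances in [10] have three features that are not part of the theorem's statement: the utilities are identical, the number of players is constant, and the utilities are explicit coverage functions. Our instances have the first feature, and an optional variant has the second as well. We do not obtain the third.

Section 2 fixes notation, Sect. 3 constructs the utility function, and Sect. 4 gives the reduction.

## 2 Model, Definitions and Notation

Write $S+x$ for $S\cup\{x\}$ and $(t)_+$ for $\max\{t,0\}$. For $f:2^M\to\mathbb R$ and distinct $x,y\notin S$, let

$$\partial_x f(S)=f(S+x)-f(S),\qquad \partial_{xy}f(S)=\partial_x f(S+y)-\partial_x f(S).$$

**Definition 1** The function $f$ is *monotone* if $\partial_xf\ge0$ always holds. It is *submodular* if each $\partial_x f(S)$ is nonincreasing in $S$, or equivalently if $\partial_{xy}f\le 0$ always holds. It is *supermodular* if $-f$ is submodular.

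**The allocation problem with submodular utilities** The input consists of monotone submodular functions $v_1,\dots,v_n$ on $2^M$ with $v_i(\emptyset)=0$. The task is to maximize $\sum_i v_i(S_i)$ over partitions $(S_1,\dots,S_n)$ of $M$. We denote the optimum of an instance $I$ by $OPT(I)$.

As in [10, Sect. 2], a *succinct representation* is a description of size polynomial in $n$ and $m$ from which any $v_i(S)$ can be computed in polynomial time. We use Boolean circuits that output $v_i(S)$ exactly, as a rational number. A circuit can answer value queries, so our hardness result also holds in the value query model.

## 3 A Submodular Function with Many Peaks

Fix integers $r\ge3$ and $d\ge1$, and put

$$a=4r^8d,\qquad k=ra,\qquad b=r^2a,\qquad \rho=1-1/k. \tag{1}$$

Let $\mathcal F$ be any family of $k$-element subsets of $M$ in which distinct members share at most $d$ goods. The family may be empty or exponentially large. We call its members *peaks*. A peak $C$ is *heavy* for $S$ if $|S\cap C|>a$.

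We begin with the idea. Without peaks, we would use $1-\rho^{|S|}$, which is about $1-1/e$ on sets of size $k$. Once $S$ contains $2a$ goods of a peak, we want $t$ further goods of that peak to contribute the factor $1-t/k$ in place of $\rho^t$. Hiding a set behind a threshold in this way goes back to Nemhauser and Wolsey [12]; see also [11]. With many peaks, submodularity can fail, but only at pairs of goods that lie in two heavy peaks. We subtract a small penalty for these pairs.

Formally, let $t_C(S)=(|S\cap C|-2a)_+$ and $w_C(S)=(|S\cap C|-a)_+$. Define

$$h(S)=\rho^{|S|}\prod_{C\in\mathcal F}\frac{1-t_C(S)/k}{\rho^{\,t_C(S)}},\qquad
P(S)=\frac1{a^4}\sum_{\{C,C'\}}w_C(S)\,w_{C'}(S)\binom{|S\cap C\cap C'|}{2}, \tag{2}$$

where the sum is over unordered pairs of distinct peaks. Only peaks that are heavy for $S$ affect these expressions. Our utility function $v$ is given by

$$g(S)=1-h(S)-P(S)+\frac{2|S|}{b},\qquad
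v(S)=\begin{cases}\min\{g(S),1\}&\text{if }|S|\le b,\\ 1&\text{if }|S|>b.\end{cases} \tag{3}$$

**Lemma 1** *The function $h$ is nonincreasing, and $g$ is submodular.*

*Proof* Fix $S$ and let $u_C=k-t_C(S)$, so that $2a\le u_C\le k$. Adding a good $x\notin S$ multiplies $h$ by

$$\alpha_x=\rho\prod_{C\ni x,\ |S\cap C|\ge2a}\frac{1-1/u_C}{\rho}. \tag{4}$$

Each fraction lies in $(0,1]$. Hence $h$ is nonincreasing and $0<h\le h(\emptyset)=1$. Also, $\alpha_x\le1-1/u_C$ for every $C$ in the product.

Now fix distinct $x,y\notin S$. Let $D$ be the set of peaks $C$ that contain both and satisfy $|S\cap C|\ge2a$. Consider how the multiplier $\alpha_y$ changes when $S$ is replaced by $S+x$. A peak that newly enters the product has $u_C=k$ and contributes 1. For $C\in D$, the number $u_C$ drops by one, which multiplies its fraction by $1-(u_C-1)^{-2}$. Nothing else changes. Therefore

$$\begin{aligned}
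\frac{\partial_{xy}h(S)}{h(S)}
&=1-\alpha_x-\alpha_y+\alpha_x\alpha_y\prod_{C\in D}\Bigl(1-\frac1{(u_C-1)^2}\Bigr)\\
&\ge(1-\alpha_x)(1-\alpha_y)-\sum_{C\in D}\frac{\alpha_x\alpha_y}{(u_C-1)^2}\\
&\ge(1-\alpha_x)(1-\alpha_y)-\sum_{C\in D}\frac1{u_C^2}.
\end{aligned}$$

If $D$ is empty, this is nonnegative. Otherwise $(1-\alpha_x)(1-\alpha_y)\ge u_C^{-2}$ for any $C\in D$, which cancels one term of the sum. There remain $|D|-1\le\binom{|D|}2$ terms, each at most $a^{-2}$. In both cases,

$$\partial_{xy}h(S)\ge-\frac1{a^2}\binom{|D|}2. \tag{5}$$

We turn to $P$. The nonnegative monotone supermodular functions are closed under products, because

$$\partial_x(f_1f_2)(S)=f_1(S+x)\,\partial_xf_2(S)+f_2(S)\,\partial_xf_1(S)$$

is then nonnegative and nondecreasing in $S$. The function $a^4P$ is the sum, over pairs of peaks $\{C,C'\}$ and pairs of goods $\{j,j'\}\subseteq C\cap C'$, of the terms

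$$w_C(S)\cdot w_{C'}(S)\cdot\mathbf 1[j\in S]\cdot\mathbf 1[j'\in S].$$

All four factors are nonnegative, monotone and supermodular, so every term is supermodular. The $\binom{|D|}2$ terms with $C,C'\in D$ and $\{j,j'\}=\{x,y\}$ vanish at $S$, $S+x$ and $S+y$, and are at least $a^2$ at $S+x+y$. Thus $\partial_{xy}P(S)\ge a^{-2}\binom{|D|}2$. Together with (5), this gives $\partial_{xy}g(S)\le0$. □

The penalty is small because few peaks can be heavy at once. This is a standard counting fact.

**Proposition 2** *Consider a family of sets, any two of which share at most $\delta$ elements. Let $\lambda$ be a positive integer and let $s\ge2\lambda\delta$. If $|S|\le\lambda s$, then fewer than $2\lambda$ members of the family have more than $s$ elements in $S$.*

*Proof* Given $2\lambda$ such members, inclusion–exclusion would yield $|S|>2\lambda s-\binom{2\lambda}2\delta\ge\lambda s$. □

**Lemma 3** *The function $v$ is monotone and submodular, and $v(\emptyset)=0$.*

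*Proof* Let $|S|<b$ and $x\notin S$. By Proposition 2 with $(\lambda,s,\delta)=(r^2,a,d)$, fewer than $2r^2$ peaks are heavy for $S+x$. So at most $2r^4$ summands of $P$ in (2) change when $x$ is added. The three factors of a summand are at most $k$, $k$ and $d^2/2$, and they grow by at most $1$, $1$ and $d$. The summand therefore grows by at most $kd^2+k^2d\le2k^2d$. By (1),

$$\partial_xP(S)\le\frac{4r^4k^2d}{a^4}=\frac1b .$$

Since $h$ is nonincreasing, we get $\partial_xg(S)\ge1/b$. As $g(\emptyset)=0$, it follows that $v(\emptyset)=0$ and that $v=1$ on sets of size $b$. Consequently

$$\partial_xv(S)=\begin{cases}\min\{\partial_xg(S),\,1-v(S)\}&\text{if }|S|<b,\\0&\text{if }|S|\ge b.\end{cases}$$

This is nonnegative, so $v$ is monotone. By monotonicity and Lemma 1, both entries of the minimum are nonincreasing in $S$. Hence $v$ is submodular. □

## 4 A Hardness of $1-1/e$

Fix a constant $r\ge3$. Let $\varphi$ be a SAT formula with $d\ge1$ variables, and define $a,k,b,\rho$ by (1). Find a prime $n$ with $k\le n\le2k$ by trial division, and let $K=\{0,\dots,k-1\}\subseteq\mathbb F_n$.

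The instance $I$ has $n$ players and the $kn$ goods $M=K\times\mathbb F_n$. For $z\in\{0,1\}^d$, let $p_z(X)=z_1X+\dots+z_dX^d$. The peaks are the sets

$$C_{z,c}=\{(x,\,p_z(x)+c):x\in K\},\qquad z\text{ satisfies }\varphi,\quad c\in\mathbb F_n.$$

Each has $k$ elements. Two distinct peaks share at most $d$ goods, since they are graphs of distinct polynomials of degree at most $d$. Every player has the utility $v$ that (3) defines for this family. By Lemma 3, $I$ is a valid instance.

**Lemma 4** *If $\varphi$ is satisfiable, then $OPT(I)=n$.*

*Proof* The only peak that is heavy for a peak $C$ is $C$ itself. So $P(C)=0$ and $h(C)=\rho^{2a}\cdot2a/k\le2/r$. Since $2|C|/b=2/r$, we obtain $g(C)\ge1$ and $v(C)=1$. For a satisfying assignment $z$, the $n$ peaks $C_{z,c}$ partition $M$. Give one to each player. This is optimal because $v\le1$. □

**Lemma 5** *If $\varphi$ is unsatisfiable, then $OPT(I)\le n(1-\rho^k+2/r)\le n(1-1/e+3/r)$.*

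*Proof* There are no peaks, so $v(S)\le1-\rho^{|S|}+2|S|/b$ for all $S$. This bound is concave in $|S|$, and the players receive $k$ goods on average. Jensen's inequality gives the first claim. The second follows from $\rho^k\ge\rho/e\ge1/e-1/r$. □

It remains to evaluate $v$ without knowing the satisfying assignments. We use Sudan's list-decoding algorithm [14], with roots found by Newton iteration as in [2]. We include the proof for completeness.

**Proposition 6** *Let $\mathbb F$ be a finite field, let $\lambda,\ell$ be positive integers, and let $s\ge4\lambda\ell$ be even. Given $S\subseteq\mathbb F^2$ with $|S|\le\lambda s$, one can list all polynomials of degree at most $\ell$ whose graphs contain more than $s$ points of $S$. The algorithm is deterministic and uses $s^{O(1)}$ field operations.*

*Proof* There are more than $\lambda s$ monomials $X^iY^j$ with $i\le s/2$ and $j\le2\lambda$, so some nonzero linear combination $Q(X,Y)$ of them vanishes on $S$. By Gaussian elimination, find one of least degree in $Y$.

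Let $p$ be a polynomial that we must list. Then $Q(X,p(X))$ has degree at most $s/2+2\lambda\ell\le s$ and has more than $s$ roots. So it is zero, and $Q=(Y-p(X))R$ for some polynomial $R$. If $Y-p(X)$ divided $R$, then $R$ would also vanish on $S$, contrary to minimality. Hence the derivative $Q_Y$ satisfies $Q_Y(X,p(X))=R(X,p(X))\ne0$. This polynomial also has degree at most $s$. Thus some $(x_0,y_0)\in S$ on the graph of $p$ has $Q_Y(x_0,y_0)\ne0$.

Write $p=y_0+\sum_{j=1}^{\ell}c_j(X-x_0)^j$, and let $p_{<i}=y_0+\sum_{1\le j<i}c_j(X-x_0)^j$. For $1\le i\le\ell$, expanding $Q$ in its second argument gives

$$0=Q(X,p)\equiv Q(X,p_{<i})+Q_Y(x_0,y_0)\,c_i\,(X-x_0)^i \pmod{(X-x_0)^{i+1}}.$$

This determines $c_1,\dots,c_\ell$ in turn. Run this computation from every point of $S$ at which $Q_Y\neq0$, and keep the polynomials that pass through more than $s$ points of $S$. □

**Lemma 7** *Given $\varphi$ and $S\subseteq M$, the value $v(S)$ can be computed exactly in deterministic polynomial time.*

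*Proof* If $|S|>b$, output 1. Otherwise apply Proposition 6 with $(\lambda,s,\ell)=(r^2,a,d)$. Keep a listed polynomial if its coefficients of $X,\dots,X^d$ form a 0–1 vector that satisfies $\varphi$. This yields exactly the heavy peaks, and we evaluate (2) and (3) from them. There are fewer than $2r^2$ of them, so all the rational numbers involved have polynomially many bits. □

By the standard simulation of algorithms by circuits, we can therefore construct a circuit for $v$ from $\varphi$ in polynomial time.

Given $\epsilon>0$, choose $r>3/\epsilon$. Run a $(1-1/e+\epsilon)$-approximation algorithm on $I$ and compute the welfare of its allocation. By Lemmas 4 and 5, this welfare exceeds the rational number $n(1-\rho^k+2/r)$ if and only if $\varphi$ is satisfiable. Since SAT is **NP**-complete [3], we have proved the theorem of [10].

**Theorem 8** *Unless* **P** = **NP**, *the allocation problem with succinctly represented monotone submodular utilities admits no polynomial-time $(1-1/e+\epsilon)$-approximation for any fixed $\epsilon>0$. This holds even when all players have the same utility.*

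The rest of this section is not needed for Theorem 8. It makes the number of players constant by the usual concatenation of a Reed–Solomon code with a Hadamard code (see [8]).

**Proposition 9** *Theorem 8 remains true with a number of players that depends only on $\epsilon$.*

*Proof* Let $r\ge4$ be a power of two with $r>3/\epsilon$, and let $n=8r^9$. If $\varphi$ has $\ell$ variables, let $q$ be the least power of $n$ with $q\ge\ell n$. Let $\Lambda$ be the set of the $q$ maps $\mathbb F_q\to\mathbb F_n$ that are $\mathbb F_n$-linear. For $y\in\mathbb F_q$ and $c\in\mathbb F_n$, put

$$L_{y,c}=\{(\eta,\eta(y)+c):\eta\in\Lambda\}.$$

Two such sets with different indices share at most $q/n$ elements.

Take $M=\mathbb F_q\times\Lambda\times\mathbb F_n$. For each satisfying assignment $z$ and each $c\in\mathbb F_n$, take the peak $C_{z,c}=\bigcup_{x\in\mathbb F_q}\{x\}\times L_{p_z(x),c}$. Peaks have size $k=q^2$, and two of them share at most $\ell q+q^2/n\le2k/n$ goods. Thus (1) holds with $d=2k/n$ and $a=k/r$. For fixed $z$ the $n$ peaks partition $M$, so Lemmas 3–5 apply unchanged.

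We must still find the heavy peaks of a set $S$ with $|S|\le b=rq^2$. Let $s=q/(4r)$ and $S_x=\{(\eta,c):(x,\eta,c)\in S\}$. Skip each $x$ with $|S_x|>8r^3s=2r^2q$. At most $q/(2r)$ values are skipped. For each other $x$, search exhaustively and record $(x,y)$ whenever $|S_x\cap L_{y,c}|>s$ for some $c$. By Proposition 2 with $\lambda=8r^3$ and $\delta=q/n$, at most $16r^3q=64r^4s$ points are recorded in total.

Suppose $C_{z,c}$ is heavy. Skipped values of $x$ account for at most $a/2$ goods of $S\cap C_{z,c}$. The other values with $(x,p_z(x))$ unrecorded account for at most $qs=a/4$. More than $qs$ goods remain, so $p_z$ passes through more than $s$ recorded points. Since $s$ is even and $s\ge2r^8\ell\ge256r^4\ell$, Proposition 6 with $\lambda=64r^4$ lists $p_z$. Testing each listed polynomial and each $c$ now gives all the heavy peaks in polynomial time. □

## 5 Conclusion and Open Problems

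The $1-1/e$ hardness for succinct submodular utilities follows from the **NP**-completeness of SAT, the formula (2)–(3), and polynomial interpolation. Our argument relies on the utility being able to run a decoder, so it does not replace PCPs for explicit coverage functions.

Two questions remain. Can a similar penalty give the exact threshold $1-(1-1/n)^n$ of [4] for each fixed $n$, assuming only **P** ≠ **NP**? Can the function of Sect. 3 improve the communication lower bound of $1-1/(2e)$ in [5]?
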